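\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\piref}{\pi_{\rm ref}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Sub}{\mathrm{SubOpt}}

\title{A Short Regret Proof for Online Preference Alignment\\ via Design-based Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Reinforcement Learning from Human Feedback (RLHF) alternates between collecting preference pairs and refitting a policy. \citet{bai} state that, for linear rewards, their optimistic policy has regret $O(d\sqrt{T\log(1+T/d)})$, uniformly in the KL coefficient and the reference policy. Their theorem leaves the sampling of pairs unspecified, and we show that it is false for the on-policy rule adopted in its proof. We then prove their exact bound, for their policy and under their assumption, when one of the two responses is drawn from a fixed optimal design. The covariance matrix must be read as a sum, as in their appendix. The proof applies Markov's inequality to a single exponential moment. It needs no confidence-set theorem, self-normalized inequality or elliptical potential lemma.
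\end{abstract}

\section{Introduction}

RLHF fits a language model to pairwise judgments of its responses. In the online setting the learner chooses which responses are judged, so what it can learn depends on how it explores. \citet{bai} address this with Count-based Online Preference Optimization (COPO). Their main result, Theorem~3 of that paper, is a $\tilde O(\sqrt T)$ regret bound for a policy that is optimistic over a confidence set of linear rewards.

The usual route to such a bound has four parts: a confidence ellipsoid valid for adaptive data, an optimism argument, the elliptical potential lemma, and a concentration argument relating sampled features to their means. The ellipsoid and the potential each cost a factor $\sqrt{\log T}$ \citep{abbasi}, whereas the COPO bound has room for only one. The published proof also has a gap. It applies the potential lemma to the mean features of the policies, although the covariance matrix is built from feature differences.

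In this paper, we show that the gap cannot be closed under the sampling rule of that proof. We therefore do not prove the theorem under that rule, and we change the distribution of the second response. After this change every round is informative about every reward error, and the bound follows from one calculation.

Our contributions are the following. (i) We give a two-response counterexample to the theorem under its original protocol. (ii) We prove the stated bound under the repaired protocol, with no loss in any parameter and no coverage assumption. (iii) The proof is elementary and self-contained, and it also bounds the suboptimality of each iterate.

\section{Preliminaries}

Prompts $x\in\mathcal X$ and responses $y\in\mathcal Y$ are token sequences, so both sets are countable. Prompts are drawn independently from $\rho$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M=\sqrt{v^\top Mv}$, and $\sigma(u)=1/(1+e^{-u})$.

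\paragraph{Reward Modeling.} We use the model of \citet{bai}.

\begin{assumption}[Linear reward]\label{as}
A known map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ satisfies $\|\phi(x,y)\|\le1$. Given $x$, the labeler prefers $y$ to $y'$ with probability $\sigma(\ip{\theta^\star}{\phi(x,y)-\phi(x,y')})$, independently of the past, where
\[
\theta^\star\in\Theta_B=\{\theta\in\mathbb R^d:\ip{1}{\theta}=0,\ \|\theta\|\le B\}.
\]
\end{assumption}

Fix $B>0$, a horizon $T\ge1$ and $\delta\in(0,1)$. Throughout, $\lambda=4$ and
\[
\gamma=\frac1{2+e^{-B}+e^B},\qquad
\iota=\log\Big(1+\frac{4T}{d\lambda}\Big)=\log\Big(1+\frac Td\Big),\qquad
R=\sqrt{\frac{d+\log(1/\delta)}{\gamma^2}+\lambda B^2}.
\]
Since $1/\gamma\ge4+B^2\ge4B$, both $\gamma$ and $\gamma B$ are at most $1/4$.

\paragraph{Policy Optimization.} For a policy $\pi$, let $\phi(\pi)=\E_{x\sim\rho,\,y\sim\pi(\cdot|x)}\phi(x,y)$. Given $\beta>0$ and a reference policy $\piref$, let
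\[
J_\theta(\pi)=\ip{\theta}{\phi(\pi)}-\beta\,\E_{x\sim\rho}D_{\rm KL}\big(\pi(\cdot|x)\,\|\,\piref(\cdot|x)\big).
\]
The maximizer of $J_\theta$ is proportional to $\piref(y|x)e^{\ip{\theta}{\phi(x,y)}/\beta}$. Let $\pi^\star$ maximize $J_{\theta^\star}$, and put
\[
\Sub(\pi)=J_{\theta^\star}(\pi^\star)-J_{\theta^\star}(\pi),\qquad \Reg(T)=\sum_{t=1}^T\Sub(\hat\pi_t).
\]

\paragraph{The Optimistic Policy.} Round $t$ supplies one labeled pair. Let $z_t$ be the feature of the winner minus that of the loser, and let
\[
\hat\theta_t\in\arg\max_{\theta\in\Theta_B}\sum_{s\le t}\log\sigma(\ip{\theta}{z_s}),\qquad \Sigma_t=\sum_{s\le t}z_sz_s^\top .
\]
The estimator is restricted to $\Theta_B$ as in \citet{zhu}, on whom \citet{bai} rely. Without the restriction it need not exist. Starting from $\hat\pi_0=\piref$, the policy of \citet{bai} is
\begin{equation}\label{policy}
\hat\pi_t\in\arg\max_\pi\max_{\theta\in\mathcal C_t}J_\theta(\pi),\qquad
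\mathcal C_t=\{\theta\in\Theta_B:\|\theta-\hat\theta_t\|_{\Sigma_t+\lambda I}\le\xi_t\},
\end{equation}
with radius
\begin{equation}\label{radius}
\xi_t=C\sqrt{\frac{d+\log(1/\delta)}{\gamma^2t}+\lambda B^2}\ \le\ CR .
\end{equation}
Here $C$ is the absolute constant of their confidence lemma. That lemma forces $C\ge2$, because $-\theta^\star$ is a maximum likelihood estimate when all the $z_s$ vanish.

\section{Design-based Exploration}

\subsection{Theoretical Motivation}

The regret theorem of \citet{bai} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{claim}
\Reg(T)\le \sqrt T\cdot C_1\cdot\sqrt{\frac{d+\log(1/\delta)}{\gamma^2}+\lambda B^2}\cdot\sqrt{d\iota}\ =\ C_1R\sqrt{Td\iota}
\end{equation}
for an absolute constant $C_1$. Two points must be settled before this can be proved. First, their main text uses the average $\Sigma_t/t$ in \eqref{policy}, while their proof uses the sum $\Sigma_t$. Second, the statement only asks for one pair per round, while the proof draws both responses from $\hat\pi_{t-1}$.

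\begin{proposition}\label{false}
For every $T$ there is an instance with $d=2$ and $B=1$ on which the following hold.
\begin{enumerate}
\item[(a)] If \eqref{policy} uses $\Sigma_t/t$, then $\Reg(T)\ge5T/8$ under every sampling rule.
\item[(b)] If \eqref{policy} uses $\Sigma_t$ and each response in round $t$ is drawn from $\hat\pi_{t-1}$ or from $\piref$, then $\Reg(T)\ge5T/8$ with probability at least $3/4$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:false} gives the instance. For $\delta=1/2$ and large $T$, each part contradicts \eqref{claim}. We must therefore use the sum, and some responses must come from a distribution other than $\hat\pi_{t-1}$ and $\piref$.

\subsection{Algorithm and Regret Bound}

We measure a parameter error $w$ by how much it can distort a comparison:
\[
\omega_x(w)=\sup_{y,y'}\ip{w}{\phi(x,y)-\phi(x,y')},\qquad N(w)=\E_{x\sim\rho}\,\omega_x(w).
\]
The function $N$ is a seminorm, and $N(w)\le2\|w\|$. The first lemma supplies a second response that detects every such error, whatever the first response is. It is an approximate form of the theorem of \citet{kw}.

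\begin{lemma}\label{design}
For each prompt $x$ there is a finitely supported distribution $\mu(\cdot|x)$, depending only on $\phi(x,\cdot)$, such that for all $w\in\mathbb R^d$ and $y\in\mathcal Y$,
\[
\omega_x(w)^2\le40d\;\E_{y'\sim\mu(\cdot|x)}\ip{w}{\phi(x,y)-\phi(x,y')}^2 .
\]
\end{lemma}

\begin{algorithm}[h]
\caption{The optimistic policy with a design-based second response}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Draw $x_t\sim\rho$, then draw $y_t\sim\hat\pi_{t-1}(\cdot|x_t)$ and $y_t'\sim\mu(\cdot|x_t)$ independently.
\STATE Query the label of this pair and compute $\hat\pi_t$ by \eqref{policy}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second lemma controls the estimate together with any optimistic shift $v$ added to it.

\begin{lemma}\label{est}
Let $\Lambda=3d\iota+12dB+\log(1/\delta)$. Under Assumption~\ref{as} and Algorithm~\ref{alg}, with probability at least $1-\delta$, for all $1\le t\le T$ and all $\|v\|\le2B$,
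\[
N(\hat\theta_t+v-\theta^\star)^2\le\frac{1280\,d}{t}\Big(\frac{\Lambda}{\gamma^2}+\frac{\|v\|_{\Sigma_t}^2}{8}\Big).
\]
\end{lemma}

The suboptimality of $\hat\pi_t$ is at most $N(\hat\theta_t+v-\theta^\star)$ for the shift $v$ chosen in \eqref{policy}. Summing over $t$ gives the main theorem.

\begin{theorem}\label{main}
Under Assumption~\ref{as}, for every $\beta>0$ and every $\piref$, Algorithm~\ref{alg} satisfies \eqref{claim} with probability at least $1-\delta$, with $C_1=72(4+C)$. This holds for the radii \eqref{radius}, and more generally for any radii $0\le\xi_t\le CR$.
\end{theorem}

Both lemmas and the theorem are proved in Appendix~\ref{app:proof}. \citet{bai} also write their objective with an additive bonus, which amounts to dropping the constraint $\theta\in\Theta_B$ from $\mathcal C_t$. Appendix~\ref{app:bonus} deduces \eqref{claim} for that form.

\paragraph{Why is the proof short?} Lemma~\ref{design} gives the same lower bound on the information in every round, so there is no potential to track. The label noise and the sampling noise enter one exponential moment, so there is no second concentration step. We never need to show that $\theta^\star\in\mathcal C_t$. The only logarithm comes from a union bound, which is why the single factor $\sqrt\iota$ in \eqref{claim} suffices.

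\paragraph{What does the repair cost?} As in \citet{bai}, the regret evaluates the policies $\hat\pi_t$. The response drawn from $\mu$ is not charged, and finding $\mu$ requires an optimization over responses. The design does all the exploring: the theorem allows $\xi_t=0$, so it is not evidence that the bonus helps. The original protocol can be kept in most rounds. If $y_t'\sim(1-\varepsilon)\hat\pi_{t-1}+\varepsilon\mu$ with $0<\varepsilon\le1$, the inequality of Lemma~\ref{design} holds with $40d/\varepsilon$, and the same proof gives \eqref{claim} with constant $C_1/\sqrt\varepsilon$.

\section{Related Works}

\paragraph{Online RLHF.} \citet{zhu} analyze the linear Bradley--Terry estimator on a pre-collected dataset. Letting one response exploit while the other explores is the scheme of \citet{xiong}, whose exploring policy is adaptive and whose analysis uses the elliptical potential. \citet{xie} analyze an optimistic variant of direct preference optimization. Their skewed two-armed example against passive exploration is the model for Proposition~\ref{false}. \citet{liyan} prove lower bounds for the sampling protocols of other optimistic methods.

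\citet{wu} show that greedy policies have logarithmic regret under KL regularization. The shortest related argument we know is that of \citet{wang}. They avoid potentials by noting that every past round covers the policy being evaluated, and our proof shares this outline. Their coverage comes from density ratios of Gibbs policies and costs a factor exponential in $1/\beta$, so it does not yield \eqref{claim}. We need neither those ratios nor their second-order regret decomposition. \citet{lee} analyze greedy sampling with an exploration policy that is assumed to satisfy a minimum-eigenvalue condition, and their bounds depend on that eigenvalue.

\paragraph{Optimal design and likelihood bounds.} The determinant argument in Lemma~\ref{design} is classical \citep{kw}. Optimal designs have been applied to reward modeling by \citet{scheid}. The closest sampler to ours is that of \citet{kim}, who combine on-policy sampling with a preferential G-optimal design to remove coverage assumptions in a two-round method. Bounding the square root of a likelihood ratio and taking a union bound is also standard; see \citet{zhang} and, for adaptive data, \citet{flambe}. What we add is the counterexample for COPO and an arrangement of these tools that handles the estimate and its optimistic shift in one step and recovers \eqref{claim} exactly.

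\section{Conclusion}

The regret bound stated for COPO fails when both responses are sampled on-policy. It holds, with the stated dependence on every parameter, when the second response comes from an optimal design. Its proof then needs only a determinant comparison, the convexity of $\log(1+e^u)$, and Markov's inequality on a net. Our results do not concern the empirical performance of COPO.

\appendix

\section{Theoretical Proof}\label{app:proof}

\subsection{Proof of Lemma~\ref{design}}

\begin{proof}
The affine functions of $\phi(x,\cdot)$ form a space of functions on $\mathcal Y$ of dimension $k\le d+1$. Let $g=(g_1,\dots,g_k)$ be a basis. The vectors $g(y)$ are bounded and span $\mathbb R^k$, so the supremum of $\det\E_\mu[gg^\top]$ over finitely supported distributions $\mu$ is finite and positive. Choose $\mu$ attaining at least half of it, and put $M=\E_\mu[gg^\top]$.

Replacing $\mu$ by its mixture $\frac k{k+1}\mu+\frac1{k+1}\delta_y$ with a point mass multiplies the determinant by
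\[
\Big(\frac k{k+1}\Big)^k\Big(1+\frac{\|g(y)\|_{M^{-1}}^2}{k}\Big).
\]
This product is at most $2$ and its first factor is at least $1/e$. Hence $\|g(y)\|_{M^{-1}}^2\le(2e-1)k\le10d$ for every $y$. By Cauchy--Schwarz, every $f=\ip ag$ in the space satisfies $\sup f^2\le10d\,\|a\|_M^2=10d\,\E_\mu f^2$. Apply this to $f=\ip{w}{\phi(x,y)-\phi(x,\cdot)}$, for which $\omega_x(w)\le2\sup|f|$.
\end{proof}

\subsection{Proof of Lemma~\ref{est}}

\begin{proof}
Let $K=\Theta_B\times\{v:\|v\|\le2B\}$ and $c=\gamma^2/(1280d)$. For $(\theta,v)\in K$, write $w=\theta+v-\theta^\star$, so that $\|w\|\le4B$, and define
\[
X_s(\theta,v)=\frac12\log\frac{\sigma(\ip{\theta}{z_s})}{\sigma(\ip{\theta^\star}{z_s})}-\frac{\gamma^2}{8}\ip{v}{z_s}^2+c\,N(w)^2 .
\]
It suffices to show that, with probability at least $1-\delta$,
\begin{equation}\label{unif}
\sum_{s\le t}X_s(\theta,v)\le\Lambda\qquad\text{for all $t\le T$ and $(\theta,v)\in K$.}
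\end{equation}
Indeed, at $\theta=\hat\theta_t$ the logarithms have a nonnegative sum. What remains is $ct\,N(w)^2\le\Lambda+\gamma^2\|v\|_{\Sigma_t}^2/8$, which is the lemma.

\emph{One round.} Fix $(\theta,v)$ and condition on the past and on $(x_s,y_s,y_s')$. Put $\zeta=\phi(x_s,y_s)-\phi(x_s,y_s')$, $a=\ip\theta\zeta$ and $b=\ip{\theta^\star}\zeta$. Then $|a|,|b|\le2B$, and $z_s=\pm\zeta$ with probabilities $\sigma(\pm b)$. The function $A(u)=\log(1+e^u)$ has $A''(u)=(e^{u/2}+e^{-u/2})^{-2}\ge\gamma^2$ on $[-2B,2B]$. So the square root of the likelihood ratio has conditional mean
\[
\sqrt{\sigma(a)\sigma(b)}+\sqrt{\sigma(-a)\sigma(-b)}
=\exp\Big(A\Big(\frac{a+b}2\Big)-\frac{A(a)+A(b)}2\Big)\le e^{-\gamma^2(a-b)^2/8}.
\]
Since $(a-b)^2+\ip v\zeta^2\ge\ip w\zeta^2/2$, the conditional mean of $e^{X_s}$ is at most $e^{cN(w)^2-q}$, where
\[
q=\gamma^2\ip w\zeta^2/16\le4\gamma^2B^2\le1.
\]
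Now condition on the past alone. Lemma~\ref{design} and Jensen's inequality give $\E q\ge\gamma^2N(w)^2/(640d)=2cN(w)^2$. As $e^{-q}\le1-q/2$ on $[0,1]$, we get $\E e^{-q}\le e^{-cN(w)^2}$. Thus $\E[e^{X_s}\mid\text{past}]\le1$, and by iteration
\begin{equation}\label{mgf}
\E\exp\Big(\sum_{s\le t}X_s(\theta,v)\Big)\le1 .
\end{equation}

\emph{Union bound.} In the norm $\|\theta\|+\|v\|$ on $\mathbb R^{2d}$, the set $K$ lies in a ball of radius $3B$. Take a maximal $\eta$-separated subset of $K$ with $\eta=6Bd/T$. It is an $\eta$-net, and comparing volumes shows that it has at most $(1+6B/\eta)^{2d}=e^{2d\iota}$ points. Also $T\le(1+T/d)^d=e^{d\iota}$. By \eqref{mgf} and Markov's inequality, with probability at least $1-\delta$ we have $\sum_{s\le t}X_s\le3d\iota+\log(1/\delta)$ at every net point and every $t\le T$.

On $K$, the three terms of $X_s$ have Lipschitz constants at most $1$, $2\gamma^2B$ and $32cB$, whose sum is less than $2$. Passing from the net to $K$ therefore adds at most $2T\eta=12dB$. This proves \eqref{unif}.
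\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
If $\pi$ maximizes $J_\theta$, then adding $J_\theta(\pi)-J_\theta(\pi^\star)\ge0$ to $\Sub(\pi)$ cancels the KL terms and gives
\begin{equation}\label{compare}
\Sub(\pi)\le\ip{\theta-\theta^\star}{\phi(\pi)-\phi(\pi^\star)}\le N(\theta-\theta^\star).
\end{equation}
By \eqref{policy}, $\hat\pi_t$ maximizes $J_{\hat\theta_t+v_t}$ for some $\hat\theta_t+v_t\in\mathcal C_t$. So it is enough to show that, on the event of Lemma~\ref{est},
\begin{equation}\label{sum}
\sum_{t=1}^TN(\hat\theta_t+v_t-\theta^\star)\le C_1R\sqrt{Td\iota}
\qquad\text{whenever all }\|v_t\|\le2B\text{ and }\|v_t\|_{\Sigma_t}\le CR .
\end{equation}

If $\iota\ge B+1$, then $\Lambda\le15\iota(d+\log(1/\delta))\le15\iota\gamma^2R^2$. By Lemma~\ref{est}, the $t$-th term is at most
\[
\sqrt{1280(15+C^2/8)}\;R\sqrt{d\iota/t}\ \le\ 36(4+C)R\sqrt{d\iota/t},
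\]
and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ gives \eqref{sum}.

If $\iota<B+1$, then $T=d(e^\iota-1)\le d\iota e^{B+1}$. Each term is at most $8B$, and $B\le2e^{B/2-1}$, so the sum is at most
\[
8BT\le8Be^{(B+1)/2}\sqrt{Td\iota}\le10e^B\sqrt{Td\iota}\le10R\sqrt{Td\iota}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{false}}\label{app:false}

\begin{proof}
Take one prompt and two responses $\mathsf a$ and $\mathsf b$. With $u=(1,-1)/\sqrt2$, set
\[
\phi(\mathsf a)=u,\quad\phi(\mathsf b)=0,\quad\theta^\star=-u,\quad
\piref(\mathsf b)=p=\frac1{8T},\quad\beta=\frac1{4\log(8T)}.
\]
The instance may depend on $T$ because $C_1$ in \eqref{claim} is absolute.

Suppose that $0\in\mathcal C_t$. The objective in \eqref{policy} then equals $r\pi(\mathsf a)-\beta D_{\rm KL}(\pi\|\piref)$, where $r=\max_{\theta\in\mathcal C_t}\ip\theta u\ge0$. Therefore
\[
\hat\pi_t(\mathsf b)=\frac{p}{p+(1-p)e^{r/\beta}}\le p,\qquad J_{\theta^\star}(\hat\pi_t)\le-(1-p)\le-\frac78 .
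\]
Always answering $\mathsf b$ has value $-\beta\log(1/p)=-1/4$. Hence $\Sub(\hat\pi_t)\ge5/8$.

(a) We have $\|\hat\theta_t\|_{\Sigma_t/t+4I}\le\sqrt5\le2C\le\xi_t$, so $0\in\mathcal C_t$ in every round.

(b) As long as every sampled response has been $\mathsf a$, we have $\Sigma_t=0$ and $\|\hat\theta_t\|_{4I}\le2\le\xi_t$. Then $0\in\mathcal C_t$, and each new response is $\mathsf b$ with probability at most $p$. So with probability at least $1-2Tp=3/4$, the response $\mathsf b$ never appears and $0\in\mathcal C_t$ in every round.
\end{proof}

The argument is unchanged if the constraint $\theta\in\Theta_B$ is dropped from $\mathcal C_t$.

\section{The Additive Form of the Bonus}\label{app:bonus}

Suppose that Algorithm~\ref{alg} instead maximizes $J_{\hat\theta_t}(\pi)+\xi_t\|\phi(\pi)\|_{(\Sigma_t+\lambda I)^{-1}}$, with the radii \eqref{radius}. The proofs of Lemma~\ref{est} and of \eqref{sum} do not use the distribution of the first response, so both remain valid.

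By norm duality, $\hat\pi_t$ maximizes $J_{\hat\theta_t+\xi_tu_t}$ for some $u_t$ with $\|u_t\|_{\Sigma_t+4I}\le1$. In particular, $N(u_t)\le2\|u_t\|\le1$. Put $v_t=2Bu_t$, so that $\|v_t\|\le B$ and $\|v_t\|_{\Sigma_t}\le2B\le CR$. Since $\xi_t\le2CB+CR/\sqrt t$, inequality \eqref{compare} gives
\begin{align*}
\Sub(\hat\pi_t)&\le N(\hat\theta_t-\theta^\star)+C\,N(v_t)+CR/\sqrt t\\
&\le(1+C)\,N(\hat\theta_t-\theta^\star)+C\,N(\hat\theta_t+v_t-\theta^\star)+CR/\sqrt t .
\end{align*}
Sum over $t$, apply \eqref{sum} with the shifts $0$ and $v_t$, and use $d\iota\ge\log2$. This yields \eqref{claim} with the absolute constant $(1+2C)C_1+3C$.

\end{document}
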